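# A Short Proof of the Hypervolume Regret Bound for Cardinality-Aware Pareto Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Cardinality-aware multi-objective Bayesian optimization looks for $M$ solutions whose $K$ objective values dominate as much volume as possible. Wang, Branke and Poloczek bounded the noise-free simple regret of their batched CHO-UCB algorithm for this task. Their proof uses a metric on multisets, a Lipschitz estimate for the hypervolume, and an imported bound on sums of posterior standard deviations. We give a self-contained proof based on two short observations. The optimistic dominated region is covered by one translate of the true region and $K$ thin slabs, and many large posterior standard deviations force a large Gram determinant. The resulting bound is smaller by the factor $MK$ and does not depend on $M$.

## 1 Introduction

Multi-objective Bayesian optimization (MOBO) uses Gaussian process (GP) models to search for good trade-offs between expensive objectives. When only $M$ designs can be deployed, a natural target is the set of size $M$ with the largest hypervolume. Wang et al. (2026a) call this problem MOBO-CAPS. Their batched CHO-UCB algorithm repeatedly evaluates the set whose upper confidence bounds have the largest hypervolume, and their Theorem 4.3 bounds its simple regret.

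However, the analysis is much longer than the algorithm suggests. It defines a matching distance on multisets and verifies the metric axioms. It then proves that the hypervolume is Lipschitz by exchanging one point at a time, estimating symmetric differences of boxes, and treating points below the reference point separately. The rate comes from a lemma of Iwazaki (2025), whose proof uses an auxiliary noisy GP, an elliptical potential count, and an induction that deletes one query at a time.

In this paper, we prove the theorem without these tools. Our contributions are threefold. First, we replace the multiset geometry by one translation of the whole dominated region. Second, we derive Iwazaki's bound, with its explicit constants, from Gram–Schmidt and the inequality $1+g\ge2\sqrt g$, so that no part of the rate is left to a cited lemma. Third, the shorter argument removes the factor $MK$ from the theorem.

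Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the theorem and explains the approach, and Section 5 concludes. Appendix A contains the complete proof.

## 2 Literature Review

Regret analysis by optimism for GPs goes back to Srinivas et al. (2010), with a noise-free version by Lyu et al. (2019). In MOBO, Zuluaga et al. (2013) control hypervolume error through confidence widths, and Golovin and Zhang (2020) obtain hypervolume regret bounds through random scalarizations. For sets of fixed size, Gutowski et al. (2026) apply optimism to the hypervolume in a finite-armed bandit. The closest work is Wang et al. (2026a). We keep their optimism step and their idea of representing each batch by its most uncertain member.

Stability of the hypervolume has also been studied in other settings. Shi (2026) uses a Lipschitz bound in the Hausdorff distance, and the preprint arXiv:2612.38840 bounds the hypervolume deficit of a set through its $\varepsilon$-indicator. Lemma A.1 is an elementary inequality of this kind, and we claim no priority for it.

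Iwazaki (2025) bounds sums of noise-free posterior standard deviations in terms of the information gain, and Takeno and Iwazaki (2026) treat parallel queries. Controlling successive projection residuals by a determinant is a known technique in greedy approximation (DeVore et al., 2013; Wenzel et al., 2023). Vazquez and Petit (2026) bound the ranked standard deviations of an arbitrary query sequence; see Liu (2026) for their statement and Wang et al. (2026b) for a Gram determinant argument following them. Lemma A.2 applies this technique directly to the determinant that defines the information gain. The tuning in Proposition A.3 is Iwazaki's.

## 3 Problem Statement

We maximize $\mathbf f=(f_1,\dots,f_K)$ on a compact set $\mathcal X\subset\mathbb R^d$ from exact evaluations. Write $\preceq$ for the componentwise order and $z=z_{\rm ref}$ for the reference point. The dominated region and the hypervolume of a finite $Y\subset\mathbb R^K$ are

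$$
R(Y)=\{v\in\mathbb R^K: z\preceq v\preceq y\text{ for some }y\in Y\},\qquad \mathrm{HV}(Y)=\operatorname{vol}R(Y).
$$

A point that does not dominate $z$ contributes nothing, so this agrees with the clamped hypervolume of Wang et al. (2026a).

**GP posterior.** Objective $i$ has a zero-mean GP model with kernel $k_i$ and reproducing kernel Hilbert space (RKHS) $\mathcal H_i$. Put $\phi_i(x)=k_i(x,\cdot)$, so that $f_i(x)=\langle f_i,\phi_i(x)\rangle$ when $f_i\in\mathcal H_i$. For a finite $S\subset\mathcal X$, let $P_{i,S}$ be the orthogonal projection onto $\operatorname{span}\phi_i(S)$. The posterior mean and standard deviation given the values on $S$ are

$$
\mu_i(x;S)=\langle f_i,P_{i,S}\phi_i(x)\rangle,\qquad
\sigma_i(x;S)=\|\phi_i(x)-P_{i,S}\phi_i(x)\|. \tag{1}
$$

Writing the projection in terms of the Gram matrix gives the usual matrix formulas. Since $\sigma_i(x;S)$ is the distance to a span, it cannot increase when $S$ grows.

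**Algorithm (batched CHO-UCB).** Let $S_{t-1}$ be the set of solutions evaluated before round $t$. With $\sqrt{\beta_t}=B$, define $U_t:\mathcal X\to\mathbb R^K$ by

$$
U_{t,i}(x)=\mu_i(x;S_{t-1})+B\,\sigma_i(x;S_{t-1}).
$$

Round $t$ evaluates a batch $X_t$ that maximizes $\mathrm{HV}(U_t(X))$ over batches $X$ of $M$ solutions. Whether repeated solutions are allowed makes no difference below. If $X^\star$ maximizes $\mathrm{HV}(\mathbf f(X))$ over the same batches, the regrets are

$$
r_t=\mathrm{HV}(\mathbf f(X^\star))-\mathrm{HV}(\mathbf f(X_t)),\qquad r_T^{\rm simple}=\min_{t\le T}r_t.
$$

## 4 Proposed Approach

We work under the hypotheses of the original theorem.

**Assumption 4.1 (Bounding box).** The vector $u=(2B,\dots,2B)$ exceeds $z$ in every coordinate. We write $D=2B-\min_j z_j$ for the longest side of the box $[z,u]$.

**Assumption 4.2 (RKHS regularity).** For every $i$, we have $f_i\in\mathcal H_i$, $\|f_i\|\le B$ with $B>0$, and $k_i(x,x)\le1$ on $\mathcal X$.

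We call $C_i(T)$ a *cumulative bound* for $k_i$ if

$$
\sum_{t=1}^T\sigma_i\bigl(x_t;\{x_1,\dots,x_{t-1}\}\bigr)\le C_i(T)\qquad\text{for all }x_1,\dots,x_T\in\mathcal X.
$$

The quantity $C_i(T,d,\theta_i)$ in the original theorem is Iwazaki's cumulative bound for the squared exponential (SE) or Matérn kernel. Proposition A.3 states it and proves that it is a cumulative bound.

**Theorem 4.3 (Regret of batched CHO-UCB).** *Let Assumptions 4.1 and 4.2 hold, and let $C_i(T)$ be any cumulative bound for $k_i$, in particular $C_i(T,d,\theta_i)$. Then, for all $M,T\ge1$,*

$$
r_T^{\rm simple}\le\frac1T\sum_{t=1}^T r_t\le\frac{2B\,(2B-\min_j z_j)^{K-1}}{T}\sum_{i=1}^K C_i(T).
$$

The bound of Wang et al. (2026a) is this right-hand side multiplied by $MK\ge1$, so their theorem follows.

The proof is given in Appendix A. By optimism, $r_t$ is at most the volume by which the optimistic region of $X_t$ exceeds its true region. One vector $\varepsilon$ bounds the overestimation at all $M$ solutions, so we can translate the true region by $\varepsilon$ in one piece. The translate covers the optimistic region except for $K$ slabs along the lower faces of the box (Lemma A.1). The number of solutions never enters, and each coordinate error is charged once, which explains the gain of $MK$.

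For the rate, we sort the posterior standard deviations by size. The product of successive posterior variances is a Gram determinant, so the information gain limits the $n$-th largest standard deviation (Lemma A.2). Summing over $n$ gives the explicit bounds.

**Limitations.** Like the original, the theorem concerns exact observations and exact maximization of the batched acquisition function. It does not cover the variant that evaluates one member of each batch. Also as in the original, $C_i(T,d,\theta_i)$ is defined in terms of constants that bound the information gain. Their existence (Vakili et al., 2021; see the discussion in Iwazaki, 2025) is a hypothesis of that definition, and we do not revisit it.

## 5 Conclusion

The regret bound for batched CHO-UCB follows from a translation of the dominated region and a Gram determinant, with a leading constant that is independent of the cardinality $M$. The translation step uses no property of GPs. It may therefore also help in analyzing noisy or sequential variants of the algorithm.

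## References

- *A common quality theory for approximations of the nondominated set in multi-objective optimization.* arXiv:2612.38840, 2026.
- R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 2013.
- D. Golovin and Q. Zhang. Random hypervolume scalarizations for provable multi-objective black box optimization. *ICML*, 2020.
- N. Gutowski, F. Chhel, A. Letard and S. Lamprier. Top-$k$ Pareto bandits: Hypervolume regret for multi-objective slate selection. arXiv:2607.26273, 2026.
- S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. *NeurIPS*, 2025. arXiv:2502.19006.
- Y. Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813, 2026.
- Y. Lyu, Y. Yuan and I. W. Tsang. Efficient batch black-box optimization with deterministic regret bounds. Preprint, 2019.
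- M. Shi. Probe-then-commit multi-objective bandits: Theoretical benefits of limited multi-arm feedback. arXiv:2602.03175, 2026.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
- S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.
- S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- Vazquez and Petit, 2026. Lemma 4.2 and Proposition 6.2, as cited in Liu (2026).
- H. Wang, J. Branke and M. Poloczek. MOBO-CAPS: Multi-objective Bayesian optimization with cardinality-aware Pareto selection. *NeurIPS*, 2026a. arXiv:2611.19999.
- H. Wang, Y. Zheng, S. Wang and S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026b.
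- T. Wenzel, G. Santin and B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constructive Approximation*, 2023.
- M. Zuluaga, G. Sergent, A. Krause and M. Püschel. Active learning for multi-objective optimization. *ICML*, 2013.

## Appendix A: Proof

### A.1 Hypervolume under a Translation

**Lemma A.1 (Translation bound).** *Let $Y,Y'\subset\mathbb R^K$ be finite and let $\varepsilon\in[0,\infty)^K$. Suppose that every $y'\in Y'$ satisfies $y'\preceq u$ and $y'\preceq y+\varepsilon$ for some $y\in Y$. Then*

$$
\mathrm{HV}(Y')\le \mathrm{HV}(Y)+D^{K-1}\sum_{i=1}^K\varepsilon_i.
$$

*Proof.* Let $v\in R(Y')$. Then $v\in[z,u]$, and $v-\varepsilon\preceq y$ for some $y\in Y$. If $v-\varepsilon\succeq z$, then $v$ lies in $R(Y)+\varepsilon$, which has volume $\mathrm{HV}(Y)$. Otherwise, for some $i$, it lies in the slab $\{w\in[z,u]:w_i<z_i+\varepsilon_i\}$, which has volume at most $\varepsilon_iD^{K-1}$. ∎

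### A.2 Cumulative Posterior Standard Deviation

This subsection replaces the appeal to Iwazaki's lemma. We fix one kernel with $k(x,x)\le1$ and drop the index $i$. For a sequence $x_1,\dots,x_T$, write $\sigma_t=\sigma(x_t;\{x_1,\dots,x_{t-1}\})\le1$. The maximum information gain is

$$
\gamma_n(\lambda^2)=\sup_G\tfrac12\ln\det(I+\lambda^{-2}G),
$$

where $G$ ranges over the kernel Gram matrices of $n$ points of $\mathcal X$.

**Lemma A.2 (Few large standard deviations).** *If $\lambda>0$ and $\gamma_n(\lambda^2)\le n/3$, then fewer than $n$ of the $\sigma_t$ exceed $\lambda$.*

*Proof.* Suppose that $n$ of them do. Discard all other points, which cannot decrease these $n$ standard deviations, and let $G$ be the Gram matrix of the remaining points. By (1) and Gram–Schmidt, $\det G$ is the product of their successive posterior variances, so $\det G>\lambda^{2n}$. The eigenvalues $g_j\ge0$ of $\lambda^{-2}G$ therefore have product greater than $1$, and

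$$
\det(I+\lambda^{-2}G)=\prod_{j=1}^n(1+g_j)\ge\prod_{j=1}^n2\sqrt{g_j}>2^n.
$$

Thus $\gamma_n(\lambda^2)>\frac n2\ln2>\frac n3$, a contradiction. ∎

If $\gamma_n(\lambda_n^2)\le n/3$ for all $n>N$, then for these $n$ the $n$-th largest $\sigma_t$ is at most $\lambda_n$. Summing in decreasing order gives

$$
\sum_{t=1}^T\sigma_t\le N+\sum_{N<n\le T}\lambda_n. \tag{2}
$$

The explicit constants now follow by substitution.

**Proposition A.3 (The bounds $C(T,d,\theta)$).** *In each case below, let $c,\lambda_0,n_0>0$ be constants for which the stated estimate of $\gamma_n(\lambda^2)$ holds whenever $n\ge n_0$ and $0<\lambda\le\lambda_0$. Let $N\ge n_0$ be an integer such that $\lambda_n\le\lambda_0$ for all $n\ge N$.*

*(a) SE kernel. With $p=d+1$, suppose that $\gamma_n(\lambda^2)\le c\,(\ln(n/\lambda^2))^p$. Put $b=(6c)^{-1/p}$ and $\lambda_n^2=n\exp(-bn^{1/p})$, and require $N\ge(p/b)^p$. Then a cumulative bound is*

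$$
C(T,d,\theta)=N+p\,(b/2)^{-3p/2}\,\Gamma(3p/2).
$$

*(b) Matérn kernel. With $a=\nu/d$, suppose that $\gamma_n(\lambda^2)\le c\,(n/\lambda^2)^{\frac1{1+2a}}(\ln(n/\lambda^2))^{\frac{2a}{1+2a}}$, the logarithm being nonnegative. Put $b=\max\{1,(2+2a)^{2a}(6c)^{1+2a}\}$ and $\lambda_n^2=b\,((\ln n)/n)^{2a}$, and require $N\ge4$. Then a cumulative bound is*

$$
C(T,d,\theta)=N+\sqrt b\cdot
\begin{cases}
T^{1-a}(\ln T)^a/(1-a), & a<1,\\
(\ln T)^2, & a=1,\\
\Gamma(a+1)/(a-1)^{a+1}, & a>1.
\end{cases}
$$

*Proof.* (a) For $n>N$ we have $\gamma_n(\lambda_n^2)\le cb^pn=n/6$, so (2) applies. The function $\sqrt\tau\,e^{-b\tau^{1/p}/2}$ decreases for $\tau\ge(p/b)^p$. Hence

$$
\sum_{n>N}\lambda_n\le\int_0^\infty\sqrt\tau\,e^{-b\tau^{1/p}/2}\,d\tau=p\,(b/2)^{-3p/2}\,\Gamma(3p/2).
$$

(b) For $n>N$ we have $n/\lambda_n^2=n^{1+2a}/(b(\ln n)^{2a})$, whose logarithm is at most $(1+2a)\ln n$. Therefore

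$$
\gamma_n(\lambda_n^2)\le cn\bigl((1+2a)^{2a}/b\bigr)^{\frac1{1+2a}}\le n/6,
$$

and (2) applies. Since $(\ln\tau)/\tau$ decreases for $\tau\ge e$,

$$
\sum_{N<n\le T}\lambda_n\le\sqrt b\int_1^T\Bigl(\frac{\ln\tau}{\tau}\Bigr)^a d\tau.
$$

For $a<1$, use $\ln\tau\le\ln T$. For $a=1$, the integral equals $\frac12(\ln T)^2$. For $a>1$, it is at most $\int_0^\infty v^ae^{-(a-1)v}\,dv=\Gamma(a+1)/(a-1)^{a+1}$. ∎

*Remark.* These are the constants of Iwazaki (2025, Lemma 3, made explicit in Lemma 8), whose thresholds $\overline T_{\rm SE}$ and $\overline T_{\rm Mat}$ are admissible values of $N$. The restatement in Wang et al. (2026a) prints $2\nu/d$ in place of $\nu/d$ in the power of $\ln T$ when $a<1$, and in the Gamma quotient when $a>1$. We follow Iwazaki, to whom their theorem refers for the definition of $C_i$. Theorem 4.3 holds for every valid cumulative bound.

### A.3 Noise-free Simple Regret of Batched CHO-UCB

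*Proof of Theorem 4.3.* Applying Cauchy–Schwarz to (1) gives $|f_i-\mu_i|\le B\sigma_i$ and $|\mu_i|\le B$. Since also $\sigma_i\le1$, we have for every $x$

$$
f_i(x)\le U_{t,i}(x)\le\min\bigl\{2B,\ f_i(x)+2B\sigma_i(x;S_{t-1})\bigr\}. \tag{3}
$$

Put $s_{t,i}=\max_{x\in X_t}\sigma_i(x;S_{t-1})$. Then

$$
\mathrm{HV}(\mathbf f(X^\star))\le\mathrm{HV}(U_t(X^\star))\le\mathrm{HV}(U_t(X_t))\le\mathrm{HV}(\mathbf f(X_t))+2BD^{K-1}\sum_{i=1}^Ks_{t,i}. \tag{4}
$$

The first inequality uses the lower bound in (3), and the second uses the choice of $X_t$. The third is Lemma A.1 with $\varepsilon_i=2Bs_{t,i}$, whose hypotheses are the upper bound in (3).

Now fix $i$, and let $x_t\in X_t$ attain $s_{t,i}$. Since $\{x_1,\dots,x_{t-1}\}\subseteq S_{t-1}$,

$$
\sum_{t=1}^Ts_{t,i}\le\sum_{t=1}^T\sigma_i\bigl(x_t;\{x_1,\dots,x_{t-1}\}\bigr)\le C_i(T).
$$

Summing (4) over $t$ gives

$$
T\,r_T^{\rm simple}\le\sum_{t=1}^Tr_t\le2BD^{K-1}\sum_{i=1}^KC_i(T).\qquad∎
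$$
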